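# Control Energy of Threshold Graphs and Cographs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest sets of control nodes for Laplacian networks on threshold graphs and cographs are known. In this paper, we determine how few control nodes these classes allow when the worst-case control energy $E$, over any horizon $T\ge1$, must also be small. With $n$ nodes and $m\ge8$ control nodes, the least value of $\ln E$ is $\frac nm\ln m+O(\frac nm+\ln n)$ over connected threshold graphs and $\Theta(\frac nm+\ln n)$ over connected cographs. Under a budget $n^\alpha$, where $2r+1<\alpha<2r+3$ for a fixed integer $r\ge1$, the best threshold graphs need $(\frac1{2r}+o(1))n$ control nodes. The best cographs with algebraic connectivity at least $cn$, for fixed $0<c<1/2$, need $(\frac1{2r+1}+o(1))n$. The matching constructions are explicit.

## I. Introduction

A network that is controllable in principle may need inputs too large to apply. For Laplacian dynamics, the relation between topology and controllability has been studied at length [1]. Much less is known about the energy required by the control sets that this theory produces.

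Two lines of work bear on this question. The first gives exact controllability conditions for special graphs. Aguilar and Gharesifard [2] treated threshold graphs with one input, and a single node suffices to control an antiregular graph. Hsu [3] and Mousavi, Haeri, and Mesbahi [4] showed that a minimum control set of a connected threshold graph consists of all but one node of each degree. Paper [4] also builds input matrices with the fewest columns for cographs, and [5] finds the minimum control sets of cographs. These results do not bound the energy.

The second line bounds the energy through the spectrum, in discrete time [6], [7] and in continuous time [8], [9]. For nonzero eigenvalues in $[1,n]$, the estimate of Beckermann and Townsend [9] implies that polynomial energy requires $\Omega(n/\ln^2n)$ inputs. The fraction of leaders needed in directed paths and cycles is studied in [10]. We know of no matching bounds for threshold graphs or cographs.

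Our contribution is to provide such bounds. In the table below, both the connected graph and the control set are optimized. We take $8\le m\le n$, and we fix $0<c<1/2$, an integer $r\ge1$, and $2r+1<\alpha<2r+3$.

| Class | Least $\ln E$ with $m$ control nodes | Fewest control nodes with $E\le n^\alpha$ |
|---|---|---|
| Threshold graphs | $\frac nm\ln m+O(\frac nm+\ln n)$ | $(\frac1{2r}+o(1))n$ |
| Cographs with algebraic connectivity $\ge cn$ | $\frac nm\ln m+O(\frac nm+\ln n)$ | $(\frac1{2r+1}+o(1))n$ |
| Cographs | $\Theta(\frac nm+\ln n)$ | $\Theta(n/\ln n)$, if $\alpha$ is large enough |

Thus no selection procedure can control threshold graphs from $o(n)$ nodes with polynomial energy. The spectrum does not explain this, since $O(n/\ln n)$ unrestricted inputs suffice on the antiregular graph. We also show that on almost every connected threshold graph, every minimum control set needs energy at least $n^{(1-o(1))\log_2n}$.

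The paper is arranged as follows. §II collects the notation and analytic tools. Threshold graphs are treated in §III and cographs in §IV, and §V contains closing remarks.

## II. Notation and Preliminaries

*Notation:* We write $|z|$ for the Euclidean norm, $z_S$ for the restriction of $z$ to $S$, and $\mathbf 1_X$ for the indicator vector of $X$. The norms of $L^2[0,1]$ and $L^2[0,\infty)$ are $\|\cdot\|$ and $\|\cdot\|_*$. Implied constants depend only on parameters declared to be fixed.

*Graph:* Graphs are simple and unweighted. The network graph $G$ is connected, has $n\ge2$ nodes, and has Laplacian $L$. Its algebraic connectivity is the least nonzero eigenvalue of $L$. Two nodes are *twins* if they have the same neighbors apart from each other. Union and join are written $+$ and $*$.

### A. Cographs and Threshold Graphs

A cograph is described by a binary cotree. The leaves are the nodes of the graph, and each internal *vertex* is labeled union or join. Let $V_v$ be the set of leaves below $v$, and let $n_v=|V_v|$. All nodes of $V_v$ have the same neighbors outside $V_v$. Let $a_v$ be the number of these neighbors, and put $b_v=a_v+n_v$. If $v$ has children $u,u'$, then

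$$
[a_u,b_u]=\begin{cases}[a_v,\;b_v-n_{u'}],& v\text{ a union},\\ [a_v+n_{u'},\;b_v],& v\text{ a join}.\end{cases}\tag{1}
$$

The *mode* of $v$ is $\phi_v=\mathbf 1_{V_u}/n_u-\mathbf 1_{V_{u'}}/n_{u'}$. Note that $|\phi_v|^2=1/n_u+1/n_{u'}\le2$.

**Proposition 1** ([11], [5]). *The modes and the all-ones vector form an orthogonal eigenbasis of $L$. The eigenvalue $\lambda_v$ of $\phi_v$ is $a_v$ for a union and $b_v$ for a join.*

A threshold graph is built from node 1 by adding nodes $2,3,\dots$ in turn, each as a *union node* or a *join node*. We identify $k\ge2$ with the vertex whose leaves are $1,\dots,k$. Then $a_k$ counts the join nodes after $k$, and

$$\phi_k=\tfrac1{k-1}\mathbf 1_{\{1,\dots,k-1\}}-e_k .$$

Nodes 1 and 2 are twins. So are two consecutive nodes with the same label, and two union nodes with the same $a_k$.

The graph is *antiregular* if the labels alternate. In that case every union eigenvalue is smaller than every join eigenvalue, and for $k<l$, (1) gives

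$$
|\lambda_k-\lambda_l|=\tfrac{l-k}2\ \text{ for equal labels},\qquad |\lambda_k-\lambda_l|\ge k\ \text{ otherwise}.\tag{2}
$$

This also holds for an antiregular subtree of a larger cotree, whose eigenvalues are only shifted.

### B. Problem Formulation

Consider $\dot x=-Lx+Bu$, where $B$ has the columns $e_j$ for $j$ in the control set $S$. For a horizon $T\ge1$, let

$$W=\int_0^Te^{-Lt}BB^{\mathsf T}e^{-Lt}dt,\qquad E=1/\lambda_{\min}(W).$$

Thus $E$ is the input energy needed to reach the worst unit state from the origin, and $E=\infty$ for an uncontrollable network. Enlarging $S$ cannot increase $E$. From now on, $x(t)=e^{-Lt}z$ denotes a free response, so that

$$
\sum_{j\in S}\|x_j\|^2\le z^{\mathsf T}Wz\le\sum_{j\in S}\|x_j\|_*^2.\tag{3}
$$

All our estimates go through (3) and are therefore uniform in $T$. The root mode of a connected cograph has eigenvalue $n$, so $E\ge2n$.

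In proving lower bounds we may assume controllability. By the Popov–Belevitch–Hautus (PBH) test, no eigenvector then vanishes on $S$. In particular, $S$ meets every pair of twins $i,j$, since $e_i-e_j$ is an eigenvector.

### C. Estimates for Exponential Sums

The first two lemmas adapt the rational-function argument of [8], [9]. Let $\rho_\sigma(\lambda)=(\lambda-\sigma)/(\lambda+\sigma)$.

**Lemma 1.** *Let $f=\sum_kc_ke^{-\lambda_kt}$ with all $\lambda_k>0$. For $\sigma_1,\dots,\sigma_q>0$, put $R_0=1$ and $R_i=\rho_{\sigma_1}\cdots\rho_{\sigma_i}$. If*

$$\sum_k\frac{c_kR_{i-1}(\lambda_k)}{\lambda_k+\sigma_i}=0\qquad(1\le i\le q),\tag{4}$$

*then $\|f\|_*=\|\sum_kc_kR_q(\lambda_k)e^{-\lambda_kt}\|_*$.*

*Proof:* Write $\|f\|_*^2=\sum_{k,l}c_kc_l/(\lambda_k+\lambda_l)$, and apply $q$ times the identity

$$\frac1{\lambda+\mu}=\frac{\rho_\sigma(\lambda)\rho_\sigma(\mu)}{\lambda+\mu}+\frac{2\sigma}{(\lambda+\sigma)(\mu+\sigma)}.\qquad\blacksquare$$

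The *rank* of a set of modes is the dimension $p$ of the span of their restrictions to $S$. The set is an *$r$-cluster* if it has more than $rp$ members. Its *width* is the difference between its largest and smallest eigenvalues.

**Lemma 2.** *Let $a,w>0$. If an $r$-cluster has width at most $w$ and eigenvalues at least $a$, then $E\ge2a(1+4a/w)^{2r}$.*

*Proof:* We may take $a$ to be the least eigenvalue of the cluster. Let $\sigma=a+w/2$. The span $U$ of the cluster is invariant under $L$, so each equation

$$\big((L+\sigma I)^{-1}\rho_\sigma(L)^iz\big)_S=0,\qquad 0\le i<r,$$

imposes at most $p$ linear conditions on $z\in U$. Some unit vector $z$ satisfies them all. On the cluster, $|\rho_\sigma|\le(1+4a/w)^{-1}$. Lemma 1 and (3) give

$$z^{\mathsf T}Wz\le\int_0^\infty|e^{-Lt}\rho_\sigma(L)^rz|^2dt\le\frac{(1+4a/w)^{-2r}}{2a}.\qquad\blacksquare$$

For upper bounds we use a quantitative form of Prony's annihilating filter.

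**Lemma 3.** *Let $f=\sum_kc_ke^{-\lambda_kt}$ have at most $D$ terms, with integer exponents in $[0,D]$.*

*(a) If the exponents are distinct, then*

$$|c_k|\le e\sqrt D\,\|f\|\prod_{l\ne k}\frac{2eD}{|\lambda_k-\lambda_l|}.$$

*(b) Suppose $f$ has $O(1)$ terms. Suppose the exponents indexed by a set $A$ lie within $O(1)$ of each other and at distance $\Omega(D)$ from the rest. If those indexed by $A'\subseteq A$ are distinct, then for $k\in A'$,*

$$|c_k|=O\Big(D^{|A'|-1/2}\|f\|+\sum_{l\in A\setminus A'}|c_l|\Big).$$

*Proof:* Let $F$ be a set of indices with $k\notin F$, and let $\tau$ be the time shift by $1/D$. The operator $\prod_{l\in F}(\tau-e^{-\lambda_l/D})$ multiplies $e^{-\lambda t}$ by $P(\lambda)=\prod_{l\in F}(e^{-\lambda/D}-e^{-\lambda_l/D})$. Since $|F|+1\le D$, the image of $f$ has norm at most $2^{|F|}\|f\|$ in $L^2[0,1/D]$. In that space each exponential has norm between $1/(e\sqrt D)$ and $1/\sqrt D$. Hence

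$$|c_kP(\lambda_k)|\le e\sqrt D\,2^{|F|}\|f\|+e\sum_{i\notin F\cup\{k\}}|c_iP(\lambda_i)|.$$

For $\lambda\in[0,D]$, the $l$th factor of $P(\lambda)$ has modulus between $|\lambda-\lambda_l|/(eD)$ and $|\lambda-\lambda_l|/D$. For (a), let $F$ contain every index except $k$. For (b), also omit $A\setminus A'$ from $F$. Then $|P(\lambda_k)|=\Omega(D^{1-|A'|})$, while $|P(\lambda_i)|=O(D^{1-|A'|})$ for $i\in A$. ∎

The last lemma lets us treat subtrees separately. Let $z^v$ be the projection of $z$ onto the modes of the subtree rooted at $v$. Let $K_v\in[0,\infty]$ be the least constant such that

$$|z^v|^2\le K_v\sum_{j\in S\cap V_v}\|x_j\|^2\quad\text{for all }z.$$

All other basis vectors are constant on $V_v$, so they cancel in $x_i-x_j$ for $i,j\in V_v$.

**Lemma 4.** *(a) If $V_v\subseteq S$, then $K_v\le e^2b_v$.*

*(b) If the node set is partitioned into sets $V_v$ with $K_v\le K$ and $n_v\le\mu|S\cap V_v|$, then $E\le16\mu(n+K)$.*

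*Proof:* For $t\le1/b_v$ we have $\sum_{j\in V_v}x_j(t)^2\ge|e^{-Lt}z^v|^2\ge e^{-2}|z^v|^2$. This gives (a).

For (b), put $Y=\sum_{j\in S}\|x_j\|^2$ and $z^\circ=\sum_vz^v$, so that $|z^\circ|^2\le KY$. The response $\bar x$ of $\bar z=z-z^\circ$ is constant on each part. Therefore

$$\frac{|\bar z|^2}{e^2n}\le\int_0^{1/n}|\bar x|^2\le\mu\int_0^{1/n}\sum_{j\in S}\bar x_j^2\le2\mu\Big(Y+\frac{|z^\circ|^2}n\Big).$$

Now use $|z|^2=|z^\circ|^2+|\bar z|^2$ and $1+2e^2<16$. ∎

## III. Control Energy of Networks with Threshold Graphs

We first give a selection procedure for antiregular graphs. We then show that it is optimal in the leading term among all threshold graphs, and finally turn to polynomial budgets.

### A. Responses of an Antiregular Graph

In a threshold graph, let $z_k$ be the coefficient of $\phi_k$ in $z$. Put $f_k=z_ke^{-\lambda_kt}$ and $f_1=0$. For $i<j$,

$$
x_i-x_j=-f_i+\sum_{i<k<j}\frac{f_k}{k-1}+\frac j{j-1}f_j.\tag{5}
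$$

This difference involves only the modes from $i$ to $j$. By (2), the two families of eigenvalues are closer together for small $i$, so control nodes should be denser there.

*Procedure 1:* Let $v$ be the root of an antiregular subtree with nodes $1,\dots,N$, and let $D=b_v$. Given $1\le\gamma\le D$ and $Q>0$, assign the weights

$$\omega_k=\ln\frac{CD^2}{\gamma k}>0,\qquad C=16e^6.$$

Select nodes $1$ and $N$, and every $k$ at which $\lfloor(\omega_1+\dots+\omega_k)/Q\rfloor$ increases.

**Lemma 5.** *Procedure 1 selects at most $2+\Gamma/Q$ nodes, where $\Gamma=N\ln\frac{eCD^2}{\gamma N}$. It gives $K_v\le n^{O(1)}e^{Q+\gamma}$.*

*Proof:* Since $N!\ge(N/e)^N$, the weights sum to at most $\Gamma$. This proves the first claim.

Let $i<j$ be consecutive selected nodes, and put $g=j-i$. Fix a term $k$ of (5). Suppose that $h$ other terms have its label and $h'$ have the opposite label. Then $h\le g/2$, $h'\le g/2+1$, and $h+h'\le g$.

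By (2), the distances from $\lambda_k$ to the first $h$ exponents are $1,\dots,h_1$ and $1,\dots,h-h_1$ for some $h_1$. Their product is at least $h!/2^h\ge e^{-g}(g/2)^h$. The other $h'$ distances are distinct integers, each at least $i$. Their product is at least $\max(i^{h'},h'!)\ge e^{-g}(j/2)^{h'}$.

The coefficient of $f_k$ in (5) has modulus at least $1/n$. Lemma 3(a) therefore gives

$$z_k^2\le e^2n^5\Big(\frac{CD^2}{gj}\Big)^g\|x_i-x_j\|^2.$$

Since $(\gamma/g)^g\le e^\gamma$ and $\sum_{i<l<j}\omega_l<Q$,

$$\Big(\frac{CD^2}{gj}\Big)^g\le\exp\Big(\gamma+\sum_{i<l\le j}\omega_l\Big)\le Cn^2e^{Q+\gamma}.$$

Summing over $k$ completes the proof. ∎

### B. Energy Analysis of Threshold Graphs

**Theorem 1.** *Let $1\le m\le n$.*

*(a) On every connected threshold graph with $n$ nodes, $|S|\le m$ implies $E\ge(3m)^{n/m-4}$.*

*(b) If $m\ge3$, the connected antiregular graph has a set $S$ with $|S|\le m$ and $\ln E\le\frac nm\ln m+O(\frac nm+\ln n)$.*

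*Proof:* Put $\gamma=n/m$. For (a), we may assume that $|S|=m$ and $\gamma>4$. As nodes 1 and 2 are twins, we may also assume that $1\in S$. Let $r=\lceil\gamma/2\rceil-2\ge1$, so that $\gamma-4\le2r<\gamma-2$.

The uncontrolled nodes form at most $m$ intervals, so one interval has at least $\gamma-1>2r+1$ nodes. It contains no twins, so its labels alternate. It therefore contains $r+1$ join nodes whose eigenvalues are consecutive integers. Their modes are constant before the interval and zero after it, so they form an $r$-cluster of width $r$.

Suppose a join node $k$ is followed by $J$ join nodes and $Z$ union nodes. The uncontrolled union nodes $l>k$ have distinct values $a_l\in\{0,\dots,J\}$, so $Z\le m+J+1$. Since $J+Z\le n-2$, we obtain

$$\lambda_k=n-Z\ge(n-m)/2>3n/8.$$

Lemma 2 now gives $E\ge(3n/(2r))^{2r}\ge(3m)^{\gamma-4}$.

For (b), apply Procedure 1 with $N=D=n$ and $Q=\Gamma/(m-2)$. Here $\Gamma=n\ln(eCm)$, so $Q=\gamma\ln m+O(\gamma)$. Lemmas 5 and 4(b), with $\mu=n$, give the bound. ∎

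The next result shows that the factor $\ln m$ comes from injecting each input into a single node. As in [4], the columns of the input matrix are sums of eigenvectors.

**Proposition 2.** *On the connected antiregular graph, for each $1\le m\le n$, some $B$ with at most $m$ orthonormal columns gives $E\le ne^{O(n/m)}$.*

*Proof:* The eigenvalues are distinct integers in $[0,n]$. Group them by residue modulo $m$, and take the normalized sum of the unit eigenvectors in each nonempty group as a column $b$.

A group has $h+1$ members, with $h\le\gamma=n/m$. The distances from one member to the others have product at least $m^hh!/2^h$. Apply Lemma 3(a) to $b^{\mathsf T}x$ with $D=n$. The product in that lemma is at most $(4e\gamma)^h/h!\le e^{4e\gamma}$. Hence $E\le e^2n(\gamma+1)^2e^{8e\gamma}$. ∎

The cluster argument also applies to the control sets selected in [3], [4].

**Corollary 1.** *For a uniformly random connected threshold graph, with probability tending to one, every minimum control set has $E\ge n^{(1-o(1))\log_2n}$.*

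*Proof:* Graphs are counted up to isomorphism, so the labels of nodes $2,\dots,n-1$ are independent and uniform. Let $\ell=\lfloor\log_2n-2\log_2\log_2n\rfloor$. For large $n$, there are at least $n/(3\ell)$ disjoint intervals of $\ell$ nodes in $[n/2,n-1]$. Each alternates with probability at least $(\log_2n)^2/n$, so one of them alternates with probability tending to one.

The interior nodes of that interval have unrepeated degrees [4, Lemma 1]. They therefore belong to no minimum control set. Their join modes contain an $r$-cluster of width $r=\lfloor\ell/2\rfloor-2$ with eigenvalues at least $n/2$. Lemma 2 gives $E\ge(2n/r)^{2r}$. ∎

### C. Polynomial Energy Budgets

When $m$ is proportional to $n$, the error term in Theorem 1 is comparable to the main term. In this range the exponent of the energy moves in steps of two.

**Theorem 2.** *Fix an integer $r\ge1$ and $\delta>0$, and let $n$ be sufficiently large.*

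*(a) If $\delta<\frac1{2r}$, then on every connected threshold graph with $n$ nodes, $|S|\le\delta n$ implies $E=\Omega(n^{2r+3})$.*

*(b) If $\delta>\frac1{2r}$, the connected antiregular graph has a set $S$ with $|S|\le\delta n$ and $E=O(n^{2r+1})$.*

*Proof of (a):* Put $\varepsilon=(1-2r\delta)/6$. Let $I$ be the interval of nodes with $k\ge\varepsilon n+1$ and $a_k\ge\varepsilon n$. Each value of $a_k$ is taken by at most one join node and at most one uncontrolled union node. So at most $3\varepsilon n+3$ uncontrolled nodes lie outside $I$, and

$$|I|-2r|I\cap S|\ge n-2r|S|-3\varepsilon n-3\ge3\varepsilon n-3.$$

Cut $I$ into at most $n/M+1$ intervals of at most $M=\lceil(r+1)/\varepsilon\rceil$ nodes. For large $n$, one of them, $X$, satisfies $|X|>2r|X\cap S|+2r+2$. Some label thus occurs more than $r|X\cap S|+r+1$ times in $X$. Let $U$ be the span of the corresponding modes. Their eigenvalues lie in $[\varepsilon n,n]$ and within $M$ of each other. If $\sigma$ is one of them, then $\rho_\sigma=O(1/n)$ on all of them.

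For $z\in U$, the nodes after $X$ have zero response and the nodes before $X$ have a common response. Take every $\sigma_i=\sigma$. Impose (4) with $q=r+1$ on the common response, and with $q=r$ on $x_j$ for each $j\in X\cap S$. There is a solution with $\max_k|z_k|=1$, and it has $|z|\ge1$.

The coefficients of the common response are $z_k/(k-1)=O(1/n)$. By Lemma 1, its squared norm is $O(n^{-2r-5})$. All nodes before $X$ together contribute $O(n^{-2r-4})$ to (3).

For $j\in X\cap S$, every coefficient $c_k$ of $x_j$ is $O(1/n)$, except possibly $c_j=-z_j$. But the first condition in (4) reads $\sum_kc_k/(\lambda_k+\sigma)=0$, and all its denominators are $\Theta(n)$. So $c_j=O(1/n)$ as well. Lemma 1 gives $\|x_j\|_*^2=O(n^{-2r-3})$. There are at most $M$ such nodes, so (a) follows. ∎

*Proof of (b):* Fix $0<\varepsilon<\min(\frac12,\delta-\frac1{2r})$, and select the first $\lceil\varepsilon n\rceil$ nodes. Continue with steps of lengths $2r-1$ and $2r+1$ alternately, for as long as possible, beginning and ending with a short step. Then select all of the $O(1)$ remaining nodes. This gives $|S|\le\varepsilon n+\frac n{2r}+O(1)\le\delta n$.

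Apply Lemma 3 with $D=n$ to (5), for consecutive selected nodes $i<j$. In the initial and final parts there are at most two terms, and part (a) gives $|z_k|=O(n^{3/2}\|x_i-x_j\|)$. Elsewhere, (2) separates the two labels by at least $\varepsilon n$, so part (b) applies with $A$ the terms of either label.

A short step has $r$ terms of each label. Taking $A'=A$ gives

$$|z_i|,|z_j|=O(n^{r-1/2}\|x_i-x_j\|),\qquad|z_k|=O(n^{r+1/2}\|x_i-x_j\|)\quad(i<k<j).$$

In a long step, each label has $r$ interior terms and one endpoint. Taking $A'$ to be the interior terms gives

$$|z_k|=O\big(n^{r+1/2}\|x_i-x_j\|+n|z_i|+n|z_j|\big)\quad(i<k<j).$$

Both endpoints belong to adjacent short steps. Thus every $z_k^2$ is at most $O(n^{2r+1})$ times the sum of $\|x_j\|^2$ over the $j\in S$ with $|j-k|=O(1)$. Summing gives $K_{\rm root}=O(n^{2r+1})$. Lemma 4(b) with $\mu=1/\varepsilon$ finishes the proof. ∎

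As an example, take $r=1$. After the initial part, the construction alternately selects two nodes and skips two, and the energy is $O(n^3)$. With $49\%$ of the nodes controlled, every large connected threshold graph needs energy $\Omega(n^5)$.

## IV. Control Energy of Networks Defined on Cographs

A general cograph can have almost all of its eigenvalues small, and slow modes are cheaper to control. We therefore take the algebraic connectivity, which is the rate of convergence to consensus, as a parameter.

The lower bounds use a standard decomposition of the cotree. Given an integer $1\le M<n$, call $v$ *large* if $n_v>M$. A large vertex is a *tip* if it has no large child, and a *link* if it has exactly one. The other child of a link is its *pendant*. If there are $\ell$ tips, then $\ell-1$ vertices have two large children. The links therefore form at most $2\ell-1$ maximal paths, which we call *chains*. The sets $V_v$ of the tips and pendants partition the nodes.

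The constructions have the form

$$G=H_0*(H_1+\dots+H_q),\qquad|H_0|=\kappa\le n/2.\tag{6}$$

By (1), $G$ has algebraic connectivity at least $\kappa$. The root of $H_0$ has $b_v=n$, and for $i\ge1$ the root of $H_i$ has $b_v=\kappa+|H_i|$.

### A. Energy Analysis of Cographs

**Lemma 6.** *Let $r\ge1$ be an integer. If a connected cograph is controllable from $S$ and $n\ge(2r+1)|S|$, then it has an $r$-cluster of width at most $4r+2$.*

*Proof:* Suppose not. Take $M=3r+2$, and write $m_v=|S\cap V_v|$. The $n_v-1$ modes in the subtree of $v$ have rank at most $m_v$ and width at most $n_v$. Hence

$$n_v\le rm_v+1\quad\text{whenever }n_v\le M.\tag{7}$$

In particular, the root is large. A tip $v$ has $3r+3\le n_v\le rm_v+2$, so $m_v\ge4$ and

$$n_v\le(2r+1)m_v-4r.\tag{8}$$

Call a link *plain* if its pendant contains no control node. By (7), that pendant is a single node. A *run* is a maximal sequence of consecutive plain links. Labels alternate along a run, since otherwise two pendants would be uncontrolled twins. The modes of a run have rank at most one. Any $2r+1$ consecutive plain links would thus contain an $r$-cluster of width $r$. So every run has length at most $2r$.

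Now let $v$ be a link that is not plain, with pendant $u$. Let $s,s'\ge0$ be the lengths of the runs directly above and below it. Collect $\phi_v$, the modes in the subtree of $u$, and the modes in the two runs that have the label of $v$. There are at least $n_u+(s+s')/2-1$ of them.

On the control nodes, these modes are supported on $V_u$ and on the subtree below the lower run. They are constant on the latter, so their rank is at most $m_u+1$. By (1), their eigenvalues lie in $[a_v-r,a_v+M]$ if $v$ is a union, and in $[b_v-M,b_v+r]$ if it is a join. As they do not form an $r$-cluster and $m_u\ge1$,

$$n_u+\tfrac{s+s'}2\le r(m_u+1)+1\le(2r+1)m_u.$$

Sum this inequality along a chain. Only half of each end run is left uncounted. So if the pendants of the chain contain $m'$ control nodes, they contain at most $(2r+1)m'+2r$ nodes. This also holds for a chain consisting of one run. Together with (8), we obtain

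$$n\le(2r+1)|S|+2r(2\ell-1)-4r\ell<(2r+1)|S|,$$

a contradiction. ∎

**Theorem 3.** *Let $\kappa\ge1$ be an integer, and let $1\le m\le n$.*

*(a) On every connected cograph with $n$ nodes and algebraic connectivity at least $\kappa$, $|S|\le m$ implies*

$$E\ge\max\Big\{1+\frac{2\kappa m}n,\ \frac87\Big\}^{n/m-3}.$$

*(b) If $\kappa\le n/2$ and $m\ge8$, some such cograph has a set $S$ with $|S|\le m$ and*

$$\ln E\le\frac nm\ln\Big(1+\frac{\kappa m}n\Big)+O\Big(\frac nm+\ln n\Big).$$

*Proof:* Put $\gamma=n/m$. For (a), we may assume that $\gamma\ge3$. Let $r=\lfloor(\gamma-1)/2\rfloor$, so that $2r>\gamma-3$. Lemma 6 gives an $r$-cluster of width at most $4r+2\le2\gamma$. By Lemma 2, $E\ge(1+2\kappa/\gamma)^{2r}$.

Let $p$ be the rank of this cluster. By the PBH test, each eigenvalue occurs in it at most $p$ times. Deleting the modes with eigenvalues $1,\dots,\lfloor r/2\rfloor$ leaves a $\lceil r/2\rceil$-cluster whose eigenvalues exceed $r/2$. Lemma 2 then gives

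$$E\ge\Big(1+\frac r{2r+1}\Big)^r\ge(4/3)^r\ge(8/7)^{2r}.$$

For (b), put $\theta=1+\kappa/\gamma\le m$ and $q=\lceil(n-\kappa)/(8\gamma\theta)\rceil$. In (6), let every $H_i$ be antiregular, with the sizes $N_i$ of $H_1,\dots,H_q$ as equal as possible. Then

$$\max(\kappa,\gamma)\le N_i\le9\gamma\theta\qquad(i\ge1).$$

For the lower bound, note that $N_1\ge n/2$ if $q=1$, and $N_i\ge4\gamma\theta-1$ otherwise. The quantities $\Gamma$ of Lemma 5 therefore satisfy

$$\Gamma_i\le N_i(\ln\theta+O(1))\quad(i\ge1),\qquad\Gamma_0\le\kappa\ln\theta+2\kappa\ln\frac n\kappa+O(\kappa).$$

Their sum is at most $n\ln\theta+O(n)$. Moreover,

$$\frac{2(q+1)}m\le\frac4m+\frac1{4\theta}\le\min\Big(\frac34,\frac5\theta\Big).$$

Run Procedure 1 on every piece with the common value

$$Q=\frac{\sum_i\Gamma_i}{m-2(q+1)}\le\gamma(\ln\theta+O(1))(1+O(1/\theta))=\gamma\ln\theta+O(\gamma).$$

At most $m$ nodes are selected. Lemmas 5 and 4(b), with $\mu=n$, complete the proof. ∎

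Taking $\kappa=1$ and recalling that $E\ge2n$, we obtain the following.

**Corollary 2.** *For $8\le m\le n$, the least $\ln E$ over connected cographs with $n$ nodes and $m$ control nodes is $\Theta(n/m+\ln n)$. For every sufficiently large fixed $\alpha$, the fewest control nodes that allow $E\le n^\alpha$ on some connected cograph is $\Theta(n/\ln n)$.*

### B. Polynomial Energy Budgets

**Theorem 4.** *Fix an integer $r\ge1$ and $\delta>0$. Let $\kappa$ be a sufficiently large integer, and let $n\ge2\kappa$.*

*(a) If $\delta<\frac1{2r+1}$, then on every connected cograph with $n$ nodes and algebraic connectivity at least $\kappa$, $|S|\le\delta n$ implies $E=\Omega(\kappa^{2r+3})$.*

*(b) If $\delta>\frac1{2r+1}$, some such cograph has a set $S$ with $|S|\le\delta n$ and $E=O(n+\kappa^{2r+1})$.*

*Proof of (a):* A *segment* is a downward path from a vertex $v$ to a proper descendant $u$. Its node set is $X=V_v\setminus V_u$. Each path vertex other than $u$ has one child off the path, which we again call its pendant. The modes of these path vertices and of their pendant subtrees number exactly $|X|$. They vanish outside $V_v$ and are constant on $V_u$.

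Let $\eta=1-(2r+1)\delta$, and fix an integer $M>(8r+9)/\eta$. Cut each chain into segments, closing a segment as soon as $|X|>M$. For each tip, add one segment from the tip to a leaf. Since $\ell\le n/M$, there are at most $4n/M$ segments. Their sets $X$ are disjoint, have size at most $2M$, and miss at most $n/M$ nodes. The sum of $|X|-(2r+1)|X\cap S|$ over the segments is thus at least $(\eta-1/M)n$. So some segment satisfies

$$|X|>(2r+1)|X\cap S|+2r+2.\tag{9}$$

In this segment, assign each union vertex of the path to side 0, together with the modes and nodes of its pendant. Assign the join vertices to side 1 in the same way. Put $\sigma_0=\max(a_v,\kappa)$ and $\sigma_1=b_v$, and write $\rho_i=\rho_{\sigma_i}$. By (1), an eigenvalue $\lambda$ on side $i$ satisfies

$$|\rho_i(\lambda)|\le2M/\kappa,\qquad|\rho_{1-i}(\lambda)|\le\min(1,n_v/\kappa).\tag{10}$$

Let $z$ be a combination of the modes of the segment. For each $j\in X\cap S$ on side $i$, impose on $x_j$ the $2r+1$ conditions (4) for the product $R=\rho_i^{r+1}\rho_{1-i}^r$. On the common response of $V_u$, impose the $2r+2$ conditions for $\widetilde R=(\rho_0\rho_1)^{r+1}$. By (9), there is a solution whose largest coefficient has modulus one. Each mode involved has squared norm between $1/(2M)$ and $2$, so $|z|=\Theta(1)$.

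Fix $j\in X\cap S$ on side $i$. We claim that every mode $\phi$ of the segment, with eigenvalue $\lambda$, satisfies

$$|\phi(j)R(\lambda)|=O(\kappa^{-r-1}).$$

For a mode on side $i$, this follows from (10) and $|\phi(j)|\le1$. For a mode on the other side, (10) gives $|R(\lambda)|=O(n_v\kappa^{-r-1})$. Such a mode is nonzero at $j$ only if it belongs to a path vertex with a child containing both $j$ and $V_u$. In that case $|\phi(j)|\le1/n_u\le(2M+1)/n_v$, which proves the claim.

Lemma 1 now gives $\|x_j\|_*^2=O(\kappa^{-2r-3})$ for each of these at most $2M$ nodes. By the same lemma, the nodes of $V_u$ together contribute at most $|\widetilde R(L)z|^2/(2\kappa)=O(\kappa^{-2r-3})$. All other responses vanish, so (3) proves (a). ∎

*Proof of (b):* Fix $0<\varepsilon<1/2$ with $\frac1{2r+1}+2\varepsilon<\delta$. We first construct a piece on $N$ nodes, with $N$ large, whose root $v$ will have $D=b_v\le N/\varepsilon$.

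Start with a base of $N_0$ isolated nodes. Attach graphs $P_1,\dots,P_h$ in turn, alternately by union and by join. The *side* of $P_s$ is the operation that attaches it. Each $P_s$ is antiregular on $r+1$ nodes, and its last label is opposite to its side. For $1\le s\le h-2$, add $r$ single nodes between $P_s$ and $P_{s+1}$. The labels of these nodes, which are also their sides, alternate along the whole list of single nodes.

The size of the piece is $N_0+h(2r+1)-2r$. We can make this equal to $N$ with $\varepsilon N\le N_0\le\varepsilon N+2r+1$. Control the base and the first node of each $P_s$. This uses at most $(\varepsilon+\frac1{2r+1})N+O(1)$ nodes. We show that $K_v=O(D^{2r+1})$.

Lemma 4(a) handles the modes of the base. By the *modes of $P_s$* we mean its $r$ internal modes and the mode of the vertex that attaches it. Their eigenvalues are distinct. Indeed, the internal ones are distinct by (2). If $P_s$ is attached at a union $w$, it is connected, so they exceed $a_w$. If it is attached at a join $w$, it is disconnected, so they are below $b_w$.

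Let $\xi_s$ be the largest modulus of a coefficient of $z$ on the modes of $P_s$. Let $\zeta_s$ be the same quantity for the single nodes that lie in the two gaps adjacent to $P_s$ and have its side, with $\zeta_s=0$ if there are none. There are at most $r$ such nodes. Their eigenvalues are distinct because the labels of the single nodes alternate. Every single node is counted in some $\zeta_s$, and $\zeta_h=0$.

Let $y_s$ be the response of the control node in $P_s$, and let $y_0$ be the mean response of the base. Each of $y_s-y_{s-1}$ and $y_{s+1}-y_{s-1}$ has $O(1)$ terms. By (1), its exponents on one side lie within $O(1)$ of each other, and the two sides are at least $N_0-O(1)=\Omega(D)$ apart. So Lemma 3(b) applies, with $A$ the terms on the side of $P_s$.

In $y_s-y_{s-1}$, the set $A$ contains the $r+1$ modes of $P_s$, with multipliers of modulus at least $1/(r+1)$. Its other terms come from single nodes and have multipliers $O(1/D)$. Taking $A'$ to be the modes of $P_s$ gives

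$$\xi_s=O\big(D^{r+1/2}\|y_s-y_{s-1}\|+\zeta_s/D\big).$$

In $y_{s+1}-y_{s-1}$, for $s<h$, the internal modes of $P_s$ do not appear. Here $A$ consists of the single nodes counted in $\zeta_s$ and the attaching mode of $P_s$, all with multipliers of modulus $\Theta(1/D)$. Taking $A'$ to be the single nodes gives

$$\zeta_s=O\big(D^{r+1/2}\|y_{s+1}-y_{s-1}\|+\xi_s\big).$$

Substitute the second estimate into the first. For large $D$ the term $O(\xi_s/D)$ is absorbed. With $y_{h+1}=0$, we obtain

$$\xi_s+\zeta_s=O\big(D^{r+1/2}(\|y_{s-1}\|+\|y_s\|+\|y_{s+1}\|)\big).$$

Also, $\|y_0\|^2$ is at most the sum of $\|x_j\|^2$ over the base. Squaring and summing gives $K_v=O(D^{2r+1})$.

Finally, use (6) with $H_1,\dots,H_q$ of this form and with sizes between $\kappa$ and $2\kappa$. Each of them has $D\le2N$. If $\kappa\ge\varepsilon n$, use the same construction for $H_0$. Otherwise let $H_0$ be edgeless and control all of it, so that $K_v\le e^2n$ by Lemma 4(a). For large $\kappa$,

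$$|S|\le\Big(\frac1{2r+1}+2\varepsilon\Big)n+O(n/\kappa)\le\delta n.$$

Lemma 4(b) with $\mu=1/\varepsilon$ gives $E=O(n+\kappa^{2r+1})$. ∎

As an example, take $r=1$. The graphs $P_s$ are alternately an edge attached by union and a nonadjacent pair attached by join, with one uncontrolled node between them. For large $n$, controlling $34\%$ of the nodes gives energy $O(n^3)$, even with algebraic connectivity $\lfloor n/2\rfloor$. By Theorem 2, a threshold graph with the same fraction of control nodes needs energy $\Omega(n^5)$.

Taking $\kappa=\lceil cn\rceil$ in Theorems 3 and 4 gives the middle row of the table in §I.

## V. Conclusion

We have shown how far the number of control nodes of threshold graphs and cographs can be reduced once energy is counted. Under a budget $n^\alpha$ with $2r+1<\alpha<2r+3$ and $r\ge1$, the limiting fraction of control nodes is $1/(2r)$ for the best threshold graphs. It is $1/(2r+1)$ for the best cographs with algebraic connectivity at least $cn$, where $0<c<1/2$. Without the connectivity requirement, $\Theta(n/\ln n)$ nodes are necessary and sufficient for the best cographs when $\alpha$ is large enough. We have not determined the energy exactly at the critical fractions, or the leading constant in Corollary 2.
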